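# Transformers That See Their Own Actions Can Be Near-Optimal in Every Finite Average-Reward POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth Transformers are believed unable to simulate general finite automata, and this has been taken to show that they cannot solve Partially Observable Markov Decision Processes (POMDPs). We prove that the obstacle disappears when the Transformer sees its own past actions and an arbitrarily small loss is allowed.

For any finite action and observation sets, we construct one softmax Transformer of constant depth and width. It can take over from any deterministic finite-state controller in any finite, time-homogeneous POMDP. With probability tending to one as the demonstration grows, it never deviates from that controller. As a consequence, every such POMDP has a Transformer policy of absolute constant depth, needing no demonstration, that is ε-optimal for long-run average reward and at all sufficiently long horizons. No observability or mixing is assumed.

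The construction uses gated ReLU layers, a linear position embedding and logarithmic precision. It concerns representation rather than training, and its constants are very large. Assuming nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$, we also give a POMDP of value 1 on which two kinds of policy earn 0: log-precision Transformers that do not see their actions, and fixed-size Linear Recurrent Units with a softmax head.

## 1 Introduction

An agent that observes only part of its environment must act on its history, and in deep reinforcement learning (RL) a sequence model summarizes that history. The choice of model therefore limits the policies the agent can represent.

Lu et al. (2024) studied this choice through formal languages. They embedded regular languages in POMDPs and showed that log-precision Transformers cannot solve some of the resulting problems exactly, unless $\mathsf{TC}^0=\mathsf{NC}^1$. They gave a second obstruction for length generalization. They concluded that Transformers are unsuited to general POMDPs, and recommended the Linear Recurrent Unit (LRU; Orvieto et al., 2023).

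Control differs from language recognition in two ways. The input is generated by a fixed stochastic system, and it contains the agent's own earlier decisions. This leaves a basic question open: *is there any finite POMDP in which all constant-depth Transformers stay a fixed distance from the optimal long-run reward?*

One would expect so. The hidden state may follow an $\mathsf{NC}^1$-complete automaton. One wrong action may be fatal, so a small error rate is not enough. The agent may also have no spare action with which to write down its memory.

We show that no such POMDP exists. Suppose that a hypothesis about a controller has correctly explained the controller's last $w$ actions. Averaged over trajectories, the chance that it does so and then gets the next action wrong is exponentially small in $w$. At time $t$, a window of about $\log t$ steps therefore suffices, and the error probabilities are summable over an infinite lifetime. A Transformer can process such a window in constant depth, because it has $t$ earlier positions in which to build lookup tables.

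The contributions are as follows.

- **Short memory.** In every finite POMDP, some policy that uses only the time $t$ and the last $O(\log t)$ actions and observations is ε-optimal for average reward. The order $\log t$ cannot be improved (Theorems 4.2 and 5.1).
- **Universality.** One Transformer, depending only on the action and observation sets, imitates every deterministic finite-state controller in every finite POMDP from a long enough demonstration (Theorem 4.4). Adding a finite table gives an ε-optimal average-reward policy of absolute constant depth (Theorem 4.5). Both results use the architecture of Section 3, whose position embedding is unbounded.
- **Separation.** If nonuniform $\mathsf{TC}^0\neq\mathsf{NC}^1$, both the past actions and the slack ε are necessary, and fixed-size LRUs with a softmax head are not universal in this sense (Theorem 5.1).

## 2 Related Work

**Expressivity of Transformers.** Log-precision Transformers lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Constant depth suffices for solvable automata, and logarithmic depth for all automata (Liu et al., 2023; Merrill & Sabharwal, 2025a). For log-precision averaging hard attention, solvability is the exact boundary unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Petty et al., 2026). Chain of thought crosses this boundary by writing down states (Merrill & Sabharwal, 2024). Our agent emits only the actions that the controller itself would take.

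We borrow two devices. Positions stand for tuples of quantified variables, as in padded Transformers (Merrill & Sabharwal, 2025b). Scaled softmax simulates hard lookups (see Yang et al., 2024).

**Finite memory in POMDPs.** Chatterjee et al. (2022) proved that finite-state controllers are ε-optimal for average reward, and we rely on this theorem. They also showed that windows of fixed length are insufficient. Short windows are known to suffice under filter stability (Kara & Yüksel, 2022) or observability (Golowich et al., 2022). We assume neither.

For prediction, short windows give small average error in every hidden Markov model (Sharan et al., 2018), but average error does not control irreversible mistakes. Lemma 4.1 is a closed-loop version of the pair-chain argument for synchronization (Travers & Crutchfield, 2011). Choosing the first consistent hypothesis goes back to Gold (1967).

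**Sequence models in RL.** Wu et al. (2026) compile general interactive algorithms into Transformers of depth $O(H)$ for a fixed horizon $H$. Zhao et al. (2026) construct linear recurrent filters for structured dynamics, such as permutation transitions. Limits on state tracking by diagonal linear RNNs were proved by Merrill et al. (2024) and Shakerinava et al. (2026). Our LRU bound transfers the circuit argument of the former to closed-loop control.

## 3 Preliminaries

**POMDP.** A finite POMDP $\mathcal M$ has finite sets $S,A,\Omega$ of states, actions and observations, and an initial distribution. At time $t\ge1$ the agent observes $o_t\sim O(\cdot|s_t)$, chooses $a_t$ and earns $R(s_t,a_t)\in[0,1]$. Then $s_{t+1}\sim T(\cdot|s_t,a_t)$. The kernels do not depend on time. Visible rewards are covered by adding the previous reward to the state and the observation.

The *token* at time $t$ is $z_t=(a_{t-1},o_t)$, where $a_0$ is a special start symbol. A policy maps $z_{1:t}$ to a distribution on $A$. Writing $r_t=R(s_t,a_t)$, let

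$$J_H=\mathbb E\Big[\frac1H\sum_{t\le H}r_t\Big],\qquad J_\gamma=\mathbb E\Big[(1-\gamma)\sum_{t}\gamma^{t-1}r_t\Big],\qquad J_\infty=\mathbb E\Big[\liminf_H\frac1H\sum_{t\le H}r_t\Big].$$

Their suprema over all policies are $v_H$, $v_\gamma$ and $v_\infty$.

**Controller.** A *controller* $C=(Q,q_0,\delta,\alpha)$ is a deterministic policy with a finite memory set $Q$. It sets $q_t=\delta(q_{t-1},o_t)$ and plays $a_t=\alpha(q_t)$. Tokens act on $Q\cup\{\bot\}$ by

$$q\cdot(a,o)=\begin{cases}\delta(q_0,o)&\text{if $a$ is the start symbol},\\ \delta(q,o)&\text{if }a=\alpha(q),\\ \bot&\text{otherwise,}\end{cases}$$

with $\bot$ absorbing. We extend this action to token strings. A state $q$ *explains* a string $x$ if $q\cdot x\ne\bot$, and it then *recommends* $\alpha(q\cdot x)$.

**Fact 3.1.** In every finite POMDP, $v_H\to v_\infty$ as $H\to\infty$ and $v_\gamma\to v_\infty$ as $\gamma\to1$ (Rosenberg et al., 2002; Venel & Ziliotto, 2016). For every $\varepsilon>0$, some controller has $J_\infty\ge v_\infty-\varepsilon$ (Chatterjee et al., 2022).

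To account for our initial observation, apply these results to each posterior given $o_1$.

**Transformer.** The input at position $t$ is $x_t=E(z_t)+t\,p$, for a token embedding $E$ and a fixed vector $p$. One coordinate is constantly 1 and supplies biases. Each layer applies causal softmax attention and then a gated ReLU network:

$$x_t\leftarrow x_t+\sum_{\text{heads}}\sum_{j\le t}\operatorname{softmax}_j\big(\langle W^Qx_t,W^Kx_j\rangle\big)W^Vx_j,$$

$$x_t\leftarrow x_t+W_3\big(\operatorname{ReLU}(W_1x_t)\odot W_2x_t\big).$$

A linear map gives the action logits, and the action is sampled from their softmax. Our positive results also hold for greedy actions. The *width* bounds the hidden dimension, the number of heads and the number of feed-forward units. *Log precision* means $O(\log t)$ bits per value on an input of length $t$.

**LRU.** An *LRU policy* has the same embedding, feed-forward layers and softmax head, with any fixed depth and width. Each attention sublayer is replaced by

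$$h_t=\Lambda h_{t-1}+Ux_t,\qquad x_t\leftarrow x_t+\operatorname{Re}(Vh_t),$$

where $\Lambda$ is complex diagonal with entries of modulus at most 1.

## 4 Capabilities of Transformers in Partially Observable RL

We first reduce control to a computation on a short window. We then treat a given horizon, and finally all horizons at once.

### 4.1 Reduction from Controllers to Short Windows

**Lemma 4.1.** *Let a controller $C$ act in a finite POMDP, and let $C'$ be any controller. There is $B\ge1$ such that, for all $1\le u<t$ and every state $q'$ of $C'$,*

$$\Pr\big[q'\text{ explains }z_{u+1:t}\text{ and recommends an action other than }a_t\big]\le Be^{-(t-u)/B}.$$

**Proof idea.** Run $C'$ alongside $C$ from time $u$. The event says that their first disagreement occurs exactly at time $t$. A finite Markov chain is unlikely to hit a set for the first time very late. The proof is in Appendix B.1.

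The lemma does not say that the window determines the hidden state or the controller's memory. It concerns only the next action.

**Theorem 4.2.** *Let $C$ act in a finite POMDP, and take $B$ from Lemma 4.1 with $C'=C$. Let $0<\eta<1$, and choose deterministic window lengths*

$$w_t\ge B\ln(2B|Q|t^2/\eta).$$

*With probability at least $1-\eta$, the following holds at every time $t$: some state explains the last $\min(t,w_t)$ tokens, and every such state recommends $a_t$.*

*Consequently, for every finite POMDP and $\varepsilon>0$, some policy depending only on $t$ and the last $O(\log t)$ tokens has $J_\infty\ge v_\infty-\varepsilon$. The implied constant depends on the POMDP and on $\varepsilon$.*

**Proof idea.** Take a union bound over states and times. Details are in Appendix B.1.

### 4.2 Fitting: A Given Horizon

**Proposition 4.3.** *In the setting of Theorem 4.2, fix a horizon $H$ and an integer $k\ge2$. Let $w=\lceil B\ln(2B|Q|H^2/\eta)\rceil$. Some Transformer of depth $O(1+\log_k w)$ and width $\operatorname{poly}(k,|Q|^k,\log w)$ follows $C$ for all of the first $H$ steps with probability at least $1-2\eta$.*

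**Proof idea.** Multiply the transition matrices of the window along a $k$-ary tree, as in the shortcuts of Liu et al. (2023). See Appendix B.2.

For a fixed POMDP, controller and $\eta$, the choice $k=2$ gives depth $O(\log\log H)$. The choice $k=\lceil\sqrt w\rceil$ gives constant depth and width $H^{o(1)}$.

### 4.3 Generalization: One Transformer for All Horizons

The next theorem removes the dependence of the network on the horizon, the controller and the POMDP.

**Theorem 4.4 (In-context imitation).** *For all finite $A$ and $\Omega$ there is a Transformer $\mathtt{TF}^\star$ with rational weights, whose depth and width are absolute constants, with the following property.*

*Let $\mathcal M$ be any finite POMDP with these actions and observations, and let $C$ be any controller. Suppose that $C$ acts for the first $n$ steps and $\mathtt{TF}^\star$ acts afterwards. Then*

$$\Pr\big[\text{at every }t>n,\ \mathtt{TF}^\star\text{ takes the action that }C\text{ would take}\big]\ge1-O\big(e^{-\theta\log^{6/5}n}\big),$$

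*where $\theta>0$ and the implied constant depend on $\mathcal M$ and $C$. Log precision suffices.*

**Proof idea.** The Transformer finds the first controller, in a fixed enumeration, that explains the last $\Theta(\log^{6/5}t)$ tokens, and follows its recommendation. Only finitely many controllers precede $C$, so Lemma 4.1 makes the error probabilities summable.

To implement this rule, we show that the earlier positions can tabulate any fixed function definable in bounded arithmetic, on arguments up to a small power of $t$. The window is too long to be such an argument. We therefore cut it into blocks and use one lookup per block to replace it by a much shorter string that no early controller can distinguish from it. A final lookup processes the concatenation of these strings. The full proof is in Appendices B.3 and B.4.

**Theorem 4.5 (Near-optimality).** *There is an absolute constant $D$ with the following property. For every finite POMDP and every $\varepsilon>0$, a single log-precision Transformer of depth $D$, acting from time 1, satisfies:*

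- *$J_\infty\ge v_\infty-\varepsilon$;*
- *$J_H\ge v_H-\varepsilon$ for all sufficiently large $H$;*
- *$J_\gamma\ge v_\gamma-\varepsilon$ for all $\gamma$ sufficiently close to 1.*

*Its width and weights depend on the POMDP and on $\varepsilon$, but not on the horizon.*

**Proof idea.** Take a near-optimal controller from Fact 3.1. Store its first $n$ decisions in one feed-forward layer, so that the network supplies its own demonstration. See Appendix B.5.

**Remark 4.6.** These theorems are consistent with the two lower bounds of Lu et al. (2024). Their fitting bound concerns exact optimality. Their generalization bound uses the sensitivity lemma of Hahn (2020), which needs bounded activations, whereas our position embedding grows with $t$.

## 5 Limitations of Short Windows, Action-Blind Transformers and LRUs

One example shows why the hypotheses are needed. It is a repeated version of the regular-language POMDPs of Lu et al.

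Let $G=A_5$. In the POMDP $\mathcal M_*$, the observations are independent and uniform on the 61 symbols of $G\cup\{\#\}$ while the agent is alive. A hidden element starts at $g_0=1$. It becomes $g_t=o_tg_{t-1}$ if $o_t\in G$, and is unchanged if $o_t=\#$.

The actions are $G\cup\{\mathtt{wait}\}$. The correct action is $\mathtt{wait}$ if $o_t\in G$, and $g_t$ if $o_t=\#$. A correct action earns 1. Any other action earns 0 and leads to an absorbing dead state with reward 0.

Thus $J_\infty$ is the probability of surviving forever. A controller that stores $(g_t,o_t)$ attains $v_\infty=1$, and by Theorem 4.5 Transformers come arbitrarily close to 1.

Call a policy a *$\mathsf{TC}^0$ policy* if a most likely action at time $t$ is computed from $z_{1:t}$ by a $\mathsf{TC}^0$ circuit family. This includes log-precision Transformers of constant depth and polynomial width (Merrill & Sabharwal, 2023).

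**Theorem 5.1.** *On $\mathcal M_*$:*

1. *Every policy depending only on $t$ and the last $o(\log t)$ tokens has $J_\infty=0$.*

*If nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$, then also:*

2. *No $\mathsf{TC}^0$ policy has $J_\infty=1$.*
3. *Every $\mathsf{TC}^0$ policy that depends only on observations has $J_\infty=0$.*
4. *Every LRU policy has $J_\infty=0$, although it sees its own actions.*
5. *Let $\mathcal M_L$ be the variant, with $O(L)$ states, in which $\#$ appears exactly at the multiples of $L+1$. No single $\mathsf{TC}^0$ policy, given a correct demonstration of length polynomial in $L$, attains $J_\infty\ge9/10$ on $\mathcal M_L$ for all large $L$.*

**Proof idea.** By time $t$, the agent has met gaps of length $L=\Theta(\log t)$ between consecutive symbols $\#$. It must solve the word problem of $A_5$ on each gap. A Transformer has $t=2^{\Theta(L)}$ positions available for this. An LRU enters the gap with a fixed number of state variables, and its computation on the gap is a threshold circuit of size $\operatorname{poly}(L)$. Without past actions, the relevant word is the entire history. The proof is in Appendix B.6.

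## 6 Conclusion

The hardness of simulating automata does not prevent Transformers from representing near-optimal long-run policies in finite POMDPs. An agent's own actions shorten the relevant history to logarithmic length, and attention can process that much history in constant depth. Under the complexity assumption that motivated the move to LRUs, fixed-size LRUs with a softmax head lack this property.

The results have limits. They do not show that gradient-based RL finds these weights, and they do not dispute the experiments of Lu et al. They require time-homogeneous dynamics and use an unbounded position embedding. The demonstration length in Theorem 4.4, and hence the table in Theorem 4.5, is enormous. Theorem 5.1(5) conditionally rules out polynomial demonstrations, but the optimal length is open.

## Appendix A: Additional Background and Notation

### A.1 Circuit complexity

$\mathsf{TC}^0$ denotes polynomial-size, constant-depth threshold circuits. $\mathsf{NC}^1$ denotes polynomial-size, logarithmic-depth circuits of bounded fan-in. Both classes are nonuniform here.

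Comparison, multiplication and iterated addition of binary numbers are in $\mathsf{TC}^0$ (Chandra et al., 1984). If the product of a sequence of elements of $A_5$ can be computed in $\mathsf{TC}^0$, then $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington, 1989).

### A.2 Rudimentary functions

A relation on $\mathbb N$ is *rudimentary* if it is definable from $0,1,+,\times,\le$ using Boolean connectives and quantifiers bounded by polynomials in the other variables. A function is rudimentary if it is polynomially bounded and its graph is rudimentary.

**Fact A.1** (Bennett, 1962; Nepomnjaščiĭ, 1970; see Hájek & Pudlák, 1993, Chapter V). Every relation decidable in space logarithmic in the binary length of its arguments is rudimentary.

## Appendix B: Theoretical Results

### B.1 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Set $q'_u=q'$ and $q'_j=\delta'(q'_{j-1},o_j)$ for $j>u$. The triples $(s_j,q_j,q'_j)$, $j\ge u$, form a Markov chain on $m=|S||Q||Q'|$ states. Its kernel does not depend on $u$, $j$ or $q'$.

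Let $\Delta$ be the set of triples at which the two controllers choose different actions. The event in the lemma says that the first visit to $\Delta$ occurs at time $t$.

Let $\mathcal R$ be the set of triples outside $\Delta$ from which $\Delta$ is reachable. On this event, the chain almost surely lies in $\mathcal R$ at all times $u,\dots,t-1$. If $\mathcal R$ is empty, the event has probability zero.

Otherwise there is $p\in(0,1)$ such that, from every triple of $\mathcal R$, the chain visits $\Delta$ within $m$ steps with probability at least $p$. By the Markov property, the event has probability at most $(1-p)^{\lfloor(t-u-1)/m\rfloor}$. This is at most $Be^{-(t-u)/B}$ for a suitable $B$. ∎

*Proof of Theorem 4.2.* If $t\le w_t$, the window contains the start symbol and sends every state to $q_t$. Otherwise $q_{t-w_t}$ explains the window. By Lemma 4.1, the probability that some state explains it and recommends a wrong action is at most

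$$|Q|Be^{-w_t/B}\le\frac{\eta}{2t^2}.$$

These bounds sum to less than $\eta$.

For the consequence, take an $\varepsilon/2$-optimal controller and $\eta=\varepsilon/2$. Follow the recommendation of the first state that explains the window, acting arbitrarily if there is none. Couple this policy with $C$ by using the same environment randomness until their first disagreement. The two infinite trajectories coincide with probability at least $1-\eta$, so their values differ by at most $\eta$. ∎

We use the same coupling below without further comment.

### B.2 Proof of Proposition 4.3

Represent the partial map $q\mapsto q\cdot x$ by a $|Q|\times|Q|$ zero-one matrix. Let $M^0_t$ be the matrix of $z_t$, supplied by the token embedding. Define

$$M^{i+1}_t=M^i_{t-(k-1)k^i}\cdots M^i_{t-k^i}\,M^i_t,$$

replacing indices below 1 by 1. On trajectories of $C$, every prefix acts as a total constant map. By induction, $M^i_t$ is therefore the matrix of the last $\min(t,k^i)$ tokens.

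To read position $\max(u,1)$, where $u=t-rk^i$ and $0\le r<k$, use the attention score $3(2uj-j^2)$. The other positions receive total weight at most $2\sum_{d\ge1}e^{-3d^2}<1/4$. The map $x\mapsto\operatorname{ReLU}(2x-\frac12)-\operatorname{ReLU}(2x-\frac32)$ then recovers each entry exactly.

Each entry of the product is a sum of conjunctions of $k$ bits. A conjunction of $b_1,\dots,b_k$ equals $\operatorname{ReLU}(\sum b_i-k+1)$. One stage thus takes constant depth, $k$ heads and $O(k|Q|^{k+1})$ units.

After $\lceil\log_kw\rceil$ stages, give each action a logit proportional to the number of states that recommend it. On the event of Theorem 4.2, only $a_t$ has a positive logit. A large enough proportionality constant makes the total sampling error over $H$ steps at most $\eta$. ∎

### B.3 Lookup tables in the context

A *register* is a coordinate of the residual stream. Each new result is written to a fresh coordinate that starts at zero. By induction on layers, every register at position $t$ is bounded by a polynomial in $t$, uniformly over inputs.

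An error is *negligible* if it is $t^{-\omega(1)}$ uniformly over inputs. An integer-valued function $f_t=f(z_{1:t})$ is *realizable* if a register of some Transformer equals it up to negligible error. Values at finitely many times do not matter, so the hypotheses below need hold only for all large $t$, uniformly over inputs.

The gated network computes linear maps and ReLU exactly. It also computes products, since

$$xy=\operatorname{ReLU}(x)\,y-\operatorname{ReLU}(-x)\,y.$$

Hence polynomials in $t$ are computed exactly. Realizable functions are closed under sums, differences and products, because a polynomial times a negligible error is negligible. For an integer $f$ we have $[f\ge1]=\operatorname{ReLU}(f)-\operatorname{ReLU}(f-1)$. This gives closure under comparisons, Boolean operations and definitions by cases.

**Lemma B.1 (Selection).** *Let $f,h$ be realizable, and let $P$ be an integer polynomial. Suppose that $(f_t-h_tP(j))^2$ has a unique minimizer $j_t$ over $1\le j\le t$. For any register $x$, a Transformer can compute $x_{j_t}$ at position $t$ up to negligible error.*

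*Proof.* Use the query $t\,(2f_th_t,\,-h_t^2)$ and the key $(P(j),P(j)^2)$. The keys are exact and polynomially bounded, so the scores have negligible error. The ideal scores are integer multiples of $t$ and are uniquely maximized at $j_t$. For large $t$, every other position therefore has weight at most $e^{-t/2}$. The claim follows because the values $x_j$ are polynomially bounded. ∎

**Lemma B.2.** *Let $f,u,v$ be realizable. Then so are:*

1. *$\lfloor u_t/v_t\rfloor$ and $u_t\bmod v_t$, if $0\le u_t<t$ and $v_t\ge1$;*
2. *for fixed $m$, the positive integer $\operatorname{rt}_m(t)$ whose $m$-th power is nearest to $t$;*
3. *$\sum_{u_t<j\le v_t}f_j$, if $t/2\le u_t\le v_t\le t$.*

*Proof.* (1) The unique minimizer of $(2u_t+1-v_t(2j-1))^2$ is $j=\lfloor u_t/v_t\rfloor+1$. Apply Lemma B.1 to the position register.

(2) Minimize $(t-j^m)^2$. There are no ties, since $j^m+(j+1)^m$ is odd.

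(3) Let the register $x$ approximate $f$. Uniform attention followed by multiplication by $t$ gives the register $y_t=\sum_{j\le t}x_j$ exactly. Read $y_{v_t}$ and $y_{u_t}$ by Lemma B.1 and subtract. The terms from early positions cancel. At most $t$ terms remain, each with $j>t/2$, so their total error is negligible. ∎

**Lemma B.3 (Tables).** *For every rudimentary function $F$ there is $\kappa>0$ with the following property. If $f^1,\dots,f^p$ are realizable and $0\le f^i_t\le t^\kappa$, then $F(f^1_t,\dots,f^p_t)$ is realizable.*

*Proof.* **Normal form.** Express $y_0<F(\mathbf x)$ as $\exists y\,(F(\mathbf x)=y\wedge y_0<y)$. Every quantified variable in this formula is bounded by a polynomial in $\mathbf x$ alone. Let all quantifiers range over $\{0,\dots,N-1\}$, keep the original bounds as guards, and move the quantifiers to the front.

This gives constants $k,d$, quantifiers $\mathsf Q_1,\dots,\mathsf Q_k$ and a Boolean combination $\psi$ of polynomial inequalities such that

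$$F(\mathbf x)=\#\{y_0<N:\ \mathsf Q_1y_1<N\cdots\mathsf Q_ky_k<N\ \ \psi(\mathbf x,y_0,\dots,y_k)\}\tag{1}$$

whenever $N\ge(2+\max\mathbf x)^d$.

**Layout.** Put $r=p+k+1$ and $m=r+2$. For $0\le i\le k$, encode the tuple $(\mathbf x,y_0,\dots,y_{k-i})$ as a base-$N$ number $\nu<N^{r-i}$, with its last entry least significant. Assign it the position

$$\operatorname{pos}(N,i,\nu)=N^m+iN^r+\nu.$$

For $N>k$, the offset from $N^m$ is less than $N^{r+1}$. This is less than half the distance to $(N+1)^m$. So this position $j$ has $\operatorname{rt}_m(j)=N$.

By Lemma B.2, each position can therefore test whether it has the form $\operatorname{pos}(N,i,\nu)$. If it does, it can recover $N$, $\nu$ and the digits of $\nu$. If it does not, it uses $\nu=0$ and empty sums in what follows.

**Filling the table.** We construct realizable bits $b^0,\dots,b^k$. At $\operatorname{pos}(N,i,\nu)$, the bit $b^i$ is the truth value of $\psi$ with its last $i$ quantifiers applied, at the tuple coded by $\nu$.

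The bit $b^0$ needs only arithmetic and comparisons on the digits. For $i\ge1$, position $j=\operatorname{pos}(N,i,\nu)$ computes

$$\sum_{y=0}^{N-1}b^{i-1}_{\operatorname{pos}(N,\,i-1,\,\nu N+y)}.$$

These $N$ positions are consecutive and lie in $[N^m,j)$. For large $j$ we have $N^m-1\ge j/2$, so Lemma B.2(3) applies. The bit $b^i_j$ tests whether the sum is positive if the quantifier is existential, and whether it equals $N$ if the quantifier is universal.

**Reading the table.** At position $t$, take $N=\operatorname{rt}_m(t)-1$ and $\mathbf x=(f^1_t,\dots,f^p_t)$. Since $\operatorname{rt}_m$ is nondecreasing, the whole table for $N$ lies before $t$. Since $N^m/t\to1$, it lies after $t/2+1$ for large $t$.

With $\kappa=1/(2md)$, the condition for (1) holds for large $t$. Then $F(\mathbf x)$ is the sum of $b^k$ over the $N$ consecutive positions that code $(\mathbf x,y_0)$ for $y_0<N$. Apply Lemma B.2(3) once more. ∎

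### B.4 Proof of Theorem 4.4

**Coding.** Number the actions and the observations from 1, and give the start symbol the number 0. Choose $b$ with $2^b>\max(|A|,|\Omega|)$, and put $K=4^b$. Identify the token $(a,o)$ with the nonzero base-$K$ digit $2^ba+o$. The input embedding supplies this digit, the position $t$, and the constants $1,|A|,|\Omega|,K$.

For $x\in\mathbb N$, let $\operatorname{word}(x)$ list the base-$K$ digits of $x$ from the least significant one, omitting those that are not tokens. In particular, zeros are omitted.

Code controllers by positive integers whose binary expansions list their tables. An invalid code denotes a fixed one-state controller. Controller $c$ has at most $c$ states.

Write $x\equiv_c y$ if the token strings $x$ and $y$ act identically on the states of every controller with code at most $c$. This relation has finitely many classes and respects concatenation.

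**Four rudimentary functions.** The relation "$q\cdot\operatorname{word}(x)=q'$ in controller $c$" is decidable in logarithmic space, by keeping a constant number of pointers into $x$ and $c$. So is "$\alpha(q)=a$ in controller $c$". We treat $|A|,|\Omega|,K$ as additional arguments, so the defining formulas do not depend on the alphabets.

By Fact A.1 and closure under bounded quantifiers, the following functions are rudimentary.

- $\operatorname{Scale}(M)=\big\lfloor\lfloor\log_2M\rfloor^{2/5}\big\rfloor$.
- $\operatorname{Pow}(i,M)=\min(K^i,M)$.
- $\operatorname{Short}(x,\sigma)$. Take the largest $c\in\{0,\dots,\sigma\}$ for which some $y<K^\sigma$ has $\operatorname{word}(y)\equiv_c\operatorname{word}(x)$. Return the least such $y$.
- $\operatorname{Act}(x,\sigma)$. Take the lexicographically first pair $(c,q)$, with $c\le\sigma$, such that state $q$ of controller $c$ explains $\operatorname{word}(x)$. Return its recommendation, or 1 if there is no such pair.

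Let $\kappa$ be valid in Lemma B.3 for all four functions. Fix an integer $m'>\max(2,1/\kappa)$, and set

$$M_t=\operatorname{rt}_{m'}(t),\qquad \sigma(t)=\operatorname{Scale}(M_t)=\Theta(\log^{2/5}t).$$

Both are realizable. Every power $K^i$ used below has $i=O(\log^{4/5}t)$. For large $t$ it equals $\operatorname{Pow}(i,M_t)$, so it is realizable too.

**Agreeing on a scale.** The function $\sigma$ is nondecreasing. For large $t$, it increases by at most 1 on $[t/2,t]$. For $e\in\{0,1\}$, let $\sigma^e(t)$ be the member of $\{\sigma(t),\sigma(t)+1\}$ with parity $e$.

We run two copies of the construction below, one for each $\sigma^e$. At position $t$ we output the result of the copy $e=\sigma(t)\bmod2$. In that copy, every position in $[t/2,t]$ uses the same scale $\sigma(t)$.

**The construction.** Within a copy, write $\sigma$ for the scale at the current position, and put $\ell=\sigma^2$. Write $t-1=\beta_t\ell+i_t$ with $0\le i_t<\ell$. Thus $\beta_t$ is the index of the current block of length $\ell$. Put $\rho_t=\beta_t\bmod\sigma$, and compute in order

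$$
\begin{aligned}
f_t&=z_tK^{i_t},& X_t&=\sum_{\beta_t\ell<j\le t}f_j,\\
h_t&=[i_t=\ell-1]\cdot\operatorname{Short}(X_t,\sigma)\,K^{\sigma\rho_t},\qquad& Y_t&=\sum_{(\beta_t-\sigma)\ell<j\le\beta_t\ell}h_j,
\end{aligned}
$$

$$Z_t=\Big\lfloor\frac{Y_t}{K^{\sigma\rho_t}}\Big\rfloor+\big(Y_t\bmod K^{\sigma\rho_t}\big)K^{\sigma(\sigma-\rho_t)}+K^{\ell}X_t,\qquad \hat a_t=\operatorname{Act}(Z_t,\sigma).$$

In both copies, $f_t,X_t,h_t,Y_t,Z_t$ are at most $\exp(O(\log^{4/5}t))=t^{o(1)}$. The summation ranges lie within $O(\log^{6/5}t)$ of $t$. By Lemmas B.2 and B.3, all these functions and $\hat a_t$ are realizable.

The list of operations is fixed and independent of the alphabets. The depth and width are therefore absolute constants, and all weights are rational.

**What it computes.** Consider the selected copy at a large time $t$.

- $X_t$ codes the current block up to position $t$.
- At the last position of a block, $h$ places the shortened block in a field of $\sigma$ digits. The field number is the block index modulo $\sigma$.
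- $Y_t$ holds the previous $\sigma$ shortened blocks in disjoint fields, with the oldest in field $\rho_t$.
- $Z_t$ rotates these fields into chronological order and appends the current block.

Let $c^\star$ be a code of $C$. Take $t$ large enough that $\sigma\ge c^\star$ and that every class of $\equiv_{c^\star}$ contains a string of length at most $\sigma$. Then $\operatorname{Short}$ preserves the $\equiv_{c^\star}$-class of each block. With $u(t)=(\beta_t-\sigma)\ell$, we obtain

$$\operatorname{word}(Z_t)\equiv_{c^\star}z_{u(t)+1:t},\qquad t-u(t)>\sigma^3=\Theta(\log^{6/5}t).\tag{2}$$

The time $u(t)$ is deterministic.

**Correctness.** Let $C$ generate the whole trajectory. Its state $q_{u(t)}$ explains the window $z_{u(t)+1:t}$, so by (2) it explains $\operatorname{word}(Z_t)$. The pair $(c,q)$ chosen by $\operatorname{Act}$ therefore has $c\le c^\star$. By (2) again, this pair explains the true window and recommends $\hat a_t$ on it.

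There are finitely many pairs with $c\le c^\star$. Lemma 4.1 and a union bound give, for some $\theta>0$,

$$\Pr[\hat a_t\ne a_t]=O\big(e^{-2\theta\log^{6/5}t}\big).$$

Let $\tilde a_t$ be the register that realizes $\hat a_t$. Since $\sum_te^{-\theta\log^{6/5}t}<\infty$,

$$\Pr\big[\exists t>n:\ |\tilde a_t-a_t|>\tfrac14\big]=O\big(e^{-\theta\log^{6/5}n}\big).\tag{3}$$

Give action $a$ the logit $t(2a\tilde a_t-a^2)$, which is linear in the registers $t\tilde a_t$ and $t$. When $|\tilde a_t-a_t|\le\frac14$, the action $a_t$ leads by at least $t/2$. Sampling therefore adds at most $|A|\sum_{t>n}e^{-t/2}$ to the failure probability. Coupling with the trajectory of $C$ gives the stated bound.

**Precision.** On inputs of length $t$, all activations are polynomially bounded, and each layer has a polynomial Lipschitz constant on that range. Keeping a sufficiently large multiple of $\log t$ bits changes $\tilde a_t$ and the logits by $o(1)$. The argument above is unaffected. ∎

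### B.5 Proof of Theorem 4.5

By Fact 3.1, choose a controller $C$ with $J_\infty(C)\ge v_\infty-\varepsilon/4$. Choose $n$ so that the probability in (3) is at most $\varepsilon/4$.

Add to $\mathtt{TF}^\star$ one head with score $j$ and value $z_j$, and form

$$\xi_t=Kt+\frac{\sum_{j\le t}e^jz_j}{\sum_{j\le t}e^j}.$$

Strings of different lengths give different values, since $0<z_j<K$. Different strings of the same length also give different values, since Euler's number is transcendental.

There are finitely many strings of length at most $n$. So one feed-forward layer computes a piecewise-linear function $\varphi$ that maps each of their values $\xi_t$ to the action of $C$. We take $\varphi$ constant near each of these points, so that it tolerates rounding. Replace $\tilde a_t$ by

$$[t\le n]\,\varphi(\xi_t)+[t>n]\,\tilde a_t.$$

This adds an absolute constant number of layers. Finally, multiply the logits by a constant $\lambda$ with $|A|\sum_{t\ge1}e^{-\lambda t/2}\le\varepsilon/4$.

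The resulting policy follows $C$ forever with probability at least $1-\varepsilon/2$. Each of its values $J_\infty,J_H,J_\gamma$ is therefore within $\varepsilon/2$ of the corresponding value of $C$.

Under $C$, the pairs $(s_t,q_t)$ form a finite Markov chain, so $J_H(C)$ and $J_\gamma(C)$ converge to $J_\infty(C)$. Since $v_H$ and $v_\gamma$ converge to $v_\infty$, all three claims follow. ∎

### B.6 Proof of Theorem 5.1

Draw the observation stream in advance, and show it to the agent for as long as the agent is alive. Note that if a most likely action is wrong, the agent dies at that step with probability at least $1/2$.

**Part 1.** Let the window length at time $t$ be $w=o(\log t)$, with $w\ge1$. Condition on a surviving history through time $t-w-1$. With probability $(60/61)^w/61=t^{-o(1)}$, the symbols $o_{t-w},\dots,o_{t-1}$ lie in $G$ and $o_t=\#$.

On this event, an agent still alive at time $t$ sees only the tokens $(\mathtt{wait},o_j)$ for $t-w<j\le t$. These do not involve $o_{t-w}$, and varying $o_{t-w}$ makes $g_t$ range over $G$. Given the event, the probability of surviving through time $t$ is thus at most $1/60$.

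For $t=i^2$ and large $i$, the intervals $[t-w,t]$ are disjoint. Their conditional death probabilities are at least $i^{-o(1)}$, and these have infinite sum. The agent dies almost surely.

**Part 2.** If $J_\infty=1$, the policy answers correctly with probability one after every observation string $x_1\cdots x_L\#$ with $x_i\in G$, all earlier actions being $\mathtt{wait}$. Its most likely action is then $x_L\cdots x_1$. This puts the word problem of $A_5$ in $\mathsf{TC}^0$, a contradiction.

**Part 3.** Suppose that the survival probability is positive. By Lévy's zero-one law, some finite surviving history $h$ has conditional survival probability at least $999/1000$. Let $g$ be the hidden element after $h$.

For any $L$, extend the observations of $h$ by $2L$ uniform symbols and then $\#$. The circuit's answer at this last $\#$ is wrong with probability at most $2\cdot61/1000<1/8$.

We now use the randomization of Kilian (1988). Given $x_1,\dots,x_L\in G$, sample which of the $2L$ symbols are $\#$. By Markov's inequality, with probability at least $59/61$ there remain $m\ge L$ other slots. Put $x_i=1$ for $i>L$. Fill the slots with

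$$y_i=c_ix_ic_{i-1}^{-1},$$

where $c_0=1$ and $c_1,\dots,c_m$ are independent and uniform in $G$.

The $y_i$ are independent and uniform, and the correct answer is $c_mx_L\cdots x_1g$. So for every input we recover $x_L\cdots x_1$ with probability above $3/4$. The majority of $O(L)$ independent trials errs with probability below $60^{-L}$. Some fixed choice of randomness therefore works for all $60^L$ inputs. This gives $\mathsf{TC}^0$ circuits for the word problem, a contradiction.

**Part 4.** Suppose that an LRU policy survives with positive probability. Call a surviving history with hidden element $g$ *$L$-good* if the following holds for every $x\in G^L$. After the further observations $x_1\cdots x_L\#$ and $L$ waits, the policy gives probability above $2/3$ to $x_L\cdots x_1g$.

Suppose that no history of length at most $(L+1)61^{2L}$ is $L$-good. Then each of the first $61^{2L}$ blocks of $L+1$ steps kills the agent with conditional probability at least $61^{-L-1}/3$. The survival probability is then at most $\exp(-61^{L-1}/3)$. For large $L$ this is impossible. So for every large $L$ there is an $L$-good history $h$ of length $2^{O(L)}$.

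Because the entries of $\Lambda$ have modulus at most 1, activations grow polynomially in time. They are therefore $2^{O(L)}$ during the $L+1$ steps after $h$.

Hard-wire, to $O(L)$ bits, the weights, the position embeddings, the powers of $\Lambda$ and the recurrent states after $h$. Each recurrent sublayer becomes a sum of $O(L)$ products at each position. Each feed-forward sublayer uses a constant number of arithmetic operations and comparisons per position. All of these are $\mathsf{TC}^0$ operations.

Each layer amplifies errors by at most $2^{O(L)}$. So $O(L)$ bits suffice to compute the final logits within $1/10$. The correct action has probability above $2/3$, so its logit leads by more than $\ln2$. The circuit thus finds $x_L\cdots x_1g$, and hence $x_L\cdots x_1$, a contradiction.

**Part 5.** Suppose that such a policy exists. Let $t=\operatorname{poly}(L)$ be the first multiple of $L+1$ after the demonstration. By averaging, some surviving history of length $t$ has conditional survival probability at least $9/10$. Hard-wire this history.

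The circuit's answer at the next $\#$ is wrong on at most $1/5$ of the strings in $G^L$. The circuit has constant depth and size $\operatorname{poly}(L)$. The randomization of Part 3 turns it into a $\mathsf{TC}^0$ circuit for the word problem, a contradiction. ∎
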